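\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\avg}[1]{\langle #1 \rangle}

\begin{document}

\title{Backlog Under a Slow Control Plane:\\
A $T^{5/6}$ Law and a Memory Threshold\\ for Single-Hop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control plane that reconfigures a network once every $T$ time units can be
throughput optimal, but under MaxWeight its backlog can grow linearly in $T$.
This paper determines how much of that growth is unavoidable. The setting is
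a single-hop network in which every queue has Poisson traffic of unknown rate,
and service rates and splitting ratios stay constant between reconfigurations.
The controller sees the current queue lengths and keeps one of $S$ internal
states. Let $\chi$ be the number of static configurations needed to cover all
traffic rates with a given slack. If $S<\chi$, every controller has worst-case
average backlog $\Omega(T^{5/6})$, even if it is centralized, randomized and
time-varying. The exponent is exact when service can be rate-limited: a
throughput-optimal algorithm with no memory achieves
$O(T^{5/6}(\log T)^{1/6})$ by storing the traffic rates in the backlogs
themselves. If $S\ge\chi$, a backlog independent of $T$ is achievable, for all
but countably many values of the slack. Thus link sharing alone lowers the
exponent from $1$ to $5/6$, and it drops to $0$ at a sharp memory threshold.
\end{abstract}

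\section{Introduction}
Datacenter networks are controlled on two timescales. Packets are forwarded at
line rate, while the rate limits and hash weights that govern forwarding are
rewritten by software much less often. The ratio $T$ of the two timescales can
be in the thousands. The dependence of queue occupancy on $T$ therefore
decides whether a throughput-optimal algorithm fits in switch buffers.

MaxWeight \cite{MaxWeight} stabilizes every feasible load from the current
queue lengths alone, and policies of this kind remain stable when they are
updated infrequently \cite{ESP}. Supittayapornpong and Neely \cite{SN} observed
that the resulting backlog is proportional to $T$, and attributed this to
MaxWeight giving a whole link to one commodity for a whole interval. Their
algorithm differs from MaxWeight in two ways: it shares each link, and it
remembers its previous allocation. Its proven bound is still linear in $T$,
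although its simulated backlog is far smaller. This leaves open which of the
two changes matters, and how well any policy based only on queue lengths can do.

Earlier work treats slowness and memory separately. Mitzenmacher \cite{Old}
shows that periodically refreshed queue information causes herding in load
balancing. Switches that lose service while they reconfigure are studied in
\cite{WJ,WMJ}. Learning unknown rates with unrestricted memory is studied in
\cite{FLW}. The closest results in spirit are those of Gamarnik, Tsitsiklis and
Zubeldia \cite{GTZ}, on the memory and messages that a dispatcher needs as the
number of servers grows, and of Xu and Zhong \cite{XZ}, on the memory needed to
preserve throughput under noisy observations. Here the network is fixed,
observations are exact, and throughput is never lost. The cost of limited
memory appears in the growth of backlog with $T$.

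The difficulty is visible on one unit-capacity link that is shared by two
commodities with unknown rates $\lambda_1+\lambda_2\le 0.85$. If both
commodities are given comfortably more than their rates, both queues are often
empty at the next reconfiguration. A controller without memory then knows
nothing about the rates. Whatever split it picks is wrong for some admissible
traffic, and one wrong interval builds a backlog of order $T$. To avoid this,
the controller must keep packets waiting as a record of what it has learned.
The question is how many. For this link, the results below show that the best
worst-case backlog is $T^{5/6+o(1)}$ with up to five internal states, and $O(1)$
with six.

This paper answers the question for single-hop networks with Poisson arrivals,
paced service, and an arbitrary compact convex set of configurations. Let
$\chi(\epsilon)$ be the number of static configurations needed to cover all
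traffic rates with slack $\epsilon$. For the worst case over these rates, three
results are proved.
\begin{itemize}
\item If service can be rate-limited, a throughput-optimal algorithm that uses
only the current queue lengths has average backlog
$O(T^{5/6}(\log T)^{1/6})$ (Theorem~\ref{thm:upper}).
\item Every controller with fewer than $\chi(\epsilon)$ states has average
backlog $\Omega(T^{5/6})$ (Theorem~\ref{thm:lower}). In particular, this holds
for every policy based only on current queue lengths, unless one static
configuration already serves all admissible traffic.
\item With $\chi(\epsilon')$ states, for any positive $\epsilon'<\epsilon$,
average backlog $O(1)$ is achievable (Theorem~\ref{thm:memory}).
\end{itemize}
To our knowledge, neither a sublinear bound for a memoryless policy nor a
lower bound for all such policies was known. The model includes a shared link
of the kind studied in \cite{SN}, but not the general multi-hop networks of that
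paper.

Section~\ref{sec:model} gives the model. Section~\ref{sec:alg} develops the
memoryless algorithm, Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:memory} shows that the memory threshold is sharp.

\section{System Model and Design}
\label{sec:model}
Time is continuous. Reconfigurations occur at times $0,T,2T,\dotsc$, where
$T\ge2$. Write $[z]_+=\max[0,z]$, let $|\cdot|$ and $\|\cdot\|$ be the $l_1$ and
$l_2$ norms, and let $\mathbf 1$ be the all-ones vector. Logarithms are natural.

\subsection{Topology and Traffic}
There are $k$ queues, and a packet leaves the network when it is served. Queue
$i$ has its own Poisson arrivals of rate $\lambda_i$, which the controller does
not know.

A \emph{configuration} is a pair $(\sigma,h)$ in a compact convex set
$\set C\subset\mathbb R_+^k\times\mathbb R_+^k$. Here $\sigma_i$ is the service
rate of queue $i$, and $h_i$ is the rate of an additional Poisson stream that is
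hashed to queue $i$. Given the configuration, all streams are independent. The
\emph{net rate} is $x=\sigma-h$, and $\set X$ is the set of all net rates. Define
\begin{align*}
\Lambda&=\{\lambda\ge0:\lambda\le x\text{ for some }x\in\set X\},\\
\Lambda_\epsilon&=\{\lambda\ge0:\lambda+\epsilon\mathbf 1\in\Lambda\}.
\end{align*}
It is assumed that $\epsilon_0=\max\{\epsilon:\epsilon\mathbf 1\in\Lambda\}$ is
positive, and slacks $\epsilon$ are taken in $(0,\epsilon_0)$. Fix $\delta\ge1$
such that $\sigma_i\le\delta$ and $\lambda_i+h_i\le\delta$ for all
$(\sigma,h)\in\set C$ and $\lambda\in\Lambda$.

Three examples illustrate the model.
\begin{itemize}
\item A shared link has $h=0$ and $\sum_i\sigma_i\le1$.
\item Rate limiters at the ingress of a fabric have $h=0$ and $\sigma$ in the
multicommodity flow region of the fabric.
\item Two links that always serve at unit rate, with unknown cross traffic and a
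unit-rate stream split between them, have $\sigma=(1,1)$ and $h=(p,1-p)$ for
$p\in[0,1]$.
\end{itemize}

\subsection{Decision Variables}
At each reconfiguration the data plane fixes the times of the service tokens
for the coming interval. A token removes one packet if the queue is nonempty,
and is lost otherwise. Service is \emph{paced}: for a constant $b$, every
subinterval of length $u$ contains between $\sigma_iu-b$ and $\sigma_iu+b$ tokens
for queue $i$. The token times may be randomized, and the expected number in the
whole interval is $\sigma_iT$. Evenly spaced tokens with a uniformly random
phase satisfy these conditions with $b=1$.

\begin{definition}[Controller]
A controller with $S$ states has a memory $M\in\{1,\dotsc,S\}$. At time $nT$ it
observes $Z_n=(M_n,Q_n)$, where $Q_n$ is the vector of queue lengths. The
configuration, the token times and $M_{n+1}$ are drawn from a distribution that
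depends only on $(n,Z_n)$. The controller may be designed for $\set C$, $T$ and
$\epsilon$, but not for $\lambda$. It is memoryless if $S=1$.
\end{definition}

The system starts from $Z_0=(1,0)$. When the time index is omitted, a prime
denotes the value at the next reconfiguration. The letters $C$ and $c$ denote
positive constants that may change from line to line. They may depend on the
network, the slacks and $S$, but not on $T$, $\lambda$ or the controller.

\subsection{Queues}
Consider one queue during one interval, shifted to $[0,T)$, and condition on the
decisions made at its start. Drop the index $i$. Let $q_0$ be the initial
backlog and $Q(t)$ the backlog just before time $t$. Let $A(t)$ count the
arrivals, which have rate $a=\lambda+h$. Define
\begin{gather*}
s=[x-\lambda]_+,\qquad D=q_0+T(\lambda-x),\\
\Delta=b+2\sup_{t\le T}|A(t)-at|.
\end{gather*}
Let $Y(u)$ be the number of arrivals minus the number of tokens in $[T-u,T)$.
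Lindley's formula gives
\begin{equation}
\label{eq:lindley}
Q(T)=\max\Big[q_0+Y(T),\ \max_{0\le u\le T}Y(u)\Big].
\end{equation}

\begin{lemma}
\label{lem:basic}
The following hold.\\
i) $|Q(t)-[q_0+t(\lambda-x)]_+|\le\Delta$ for all $t\le T$, and
$|q_0+Y(T)-D|\le\Delta$.\\
ii) $\E\Delta^2\le CT$, and $\Prob(\Delta>b+2y)\le2e^{-y^2/(4\delta T)}$ for
$0\le y\le\delta T$.\\
iii) $\Prob(\max_uY(u)\ge q)\le e^{b-sq/\delta}$ for $q\ge0$.
\end{lemma}
\begin{proof}
The net input over a subinterval of length $u$ is within $\Delta$ of
$u(\lambda-x)$. Substituting this into Lindley's formula at time $t$ proves (i).
Part (ii) consists of the maximal inequalities of Doob and Bernstein for the
martingale $A(t)-at$. Part (iii) is trivial if $s=0$. Otherwise $\sigma=a+s$,
and $\theta=s/\delta\le1$ satisfies
$a(e^\theta-1)\le a\theta+\delta\theta^2=\sigma\theta$. Hence
$e^{\theta(A(u)-\sigma u)}$ is a supermartingale, and $A(u)-\sigma u$ ever
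reaches $q-b$ with probability at most $e^{-\theta(q-b)}$. Apply this to the
time-reversed arrivals and use pacing.
\end{proof}

\subsection{Stability and Assumption}
The average backlog is
\[
\bar Q(\lambda)=\limsup_{t\to\infty}\frac1t\int_0^t\E|Q(u)|\,du .
\]
A controller is \emph{throughput optimal} if $\bar Q(\lambda)<\infty$ whenever
$\lambda\in\Lambda_\epsilon$ for some $\epsilon>0$. For a quantity $f_n$ attached
to the $n$th reconfiguration, write
$\avg f=\limsup_{n}\frac1n\sum_{m<n}\E f_m$.

\begin{lemma}
\label{lem:snapshot}
Every controller satisfies $\bar Q\le2\avg{|Q|}+2kb$ and
$\avg{|Q|}\le2\bar Q+C\sqrt T$.
\end{lemma}
\begin{proof}
Consider one queue and one interval. The function
$g(t)=\E\sup_{u\le t}(A(u)-\sigma u)$ is nondecreasing. Lindley's formula gives
$\E Q(t)\le q_0+g(t)+b$ and $\E Q(T)\ge g(T)-b$. So
$\E Q(t)\le q_0+\E Q(T)+2b$, which yields the first bound. The value of
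$[q_0+t(\lambda-x)]_+$ at $t=T$ is at most twice its mean over $[0,T]$. Together
with Lemma~\ref{lem:basic}, this yields the second.
\end{proof}

\begin{definition}[Covering Number]
$\chi(\epsilon)$ is the least number of vectors in $\set X$ such that every
$\lambda\in\Lambda_\epsilon$ is coordinatewise at most one of them.
\end{definition}

Rounding $\lambda$ up to the grid $\epsilon\mathbb Z^k$ shows that
$\chi(\epsilon)$ is finite. It is nonincreasing in $\epsilon$. For two
commodities on a shared link, let $\rho=1-2\epsilon$. One allocation covers the
points of the edge $\lambda_1+\lambda_2=\rho$ whose first coordinate lies in an
interval of length $1-\rho$. Hence $\chi(\epsilon)=\lceil\rho/(1-\rho)\rceil$.
The two-link example has the same covering number.

The next assumption is needed only for the memoryless algorithm. It implies
$\Lambda\subseteq\set X$.

\begin{assumption}[Rate Limiting]
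\label{ass:limit}
If $(\sigma,h)\in\set C$ and $0\le\tilde\sigma\le\sigma$, then
$(\tilde\sigma,h)\in\set C$.
\end{assumption}

\section{Memoryless Throughput-Optimal Algorithm}
\label{sec:alg}
Assumption~\ref{ass:limit} holds throughout this section.

\subsection{The Algorithm}
Define
\[
W=40\sqrt{\delta(k+4)T\log T},\quad
N=\big\lceil(\delta T/W+1)^{1/3}\big\rceil,
\]
and $L=5N^2W$, so that $L=\Theta(T^{5/6}(\log T)^{1/6})$. A queue is in
\emph{cell} $m$ if its length lies in $[(m-\frac12)W,(m+\frac12)W)$. The
\emph{low region} $\set L$ is the set of backlog vectors in which every queue is
in a cell $m<5N^2$.

For an offset $o\in\{0,\frac12\}$, let $\beta_o=(1+4o)N^2$. Every cell with
$N^2\le m<5N^2$ has exactly one representation as
\begin{align*}
m_o^-(z_2,z_0)&=\beta_o+z_2N+z_0\qquad\text{or}\\
m_o^+(z_1,z_2)&=\beta_o+N^2+z_1N+z_2,
\end{align*}
with digits $z_0,z_1,z_2\in\{0,\dotsc,N-1\}$. Algorithm~\ref{alg:main} selects a
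net rate $x$, and a fixed configuration with that net rate is installed. The
algorithm does not use $\epsilon$.

\begin{algorithm}
\begin{algorithmic}
\IF{$Q\in\set L$}
  \FOR{each queue $i$}
    \IF{its cell is below $N^2$}
      \STATE $Tx_i\leftarrow3L$
    \ELSIF{its cell is $m_o^-(z_2,z_0)$}
      \STATE $Tx_i\leftarrow Q_i+W[o+z_2N^2+z_0-m_o^+(0,z_2)]$
    \ELSIF{its cell is $m_o^+(z_1,z_2)$}
      \STATE $Tx_i\leftarrow Q_i+W[o+z_2N^2+z_1N-m_o^-(z_2,0)]$
    \ENDIF
  \ENDFOR
  \RETURN $x$ if $x\in\Lambda$, and $0$ otherwise
\ELSE
  \RETURN a uniform point of $\Lambda$ with probability $T/(T+|Q|)$, and
  otherwise a maximizer of $Q\cdot x$ over $\set X$
\ENDIF
\end{algorithmic}
\caption{Memoryless rate allocation}
\label{alg:main}
\end{algorithm}

\subsection{Intuitions}
The cell width $W$ exceeds the arrival noise in one interval. In units of $W$,
the mean traffic $T\lambda_i$ is a number with three digits $(z_2,z_1,z_0)$ in
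base $N$. Storing all three would take a backlog of order $T$. The algorithm
stores two, which takes a backlog of order $N^2W\approx T^{2/3}W^{1/3}$.

The missing digit is supplied by the traffic. A queue that holds $(z_2,z_0)$ is
served so as to cancel these two digits of its arrivals. The uncancelled digit
$z_1$ remains in the backlog, and the controller writes $z_2$ next to it. In the
following interval $z_2$ and $z_1$ are cancelled and $z_0$ reappears. For
example, let $N=10$, $o=0$ and $T\lambda_i=472W$. In cell $142$ the algorithm
serves $340W$, which leads to cell $274$. There it serves $604W$, which leads
back to cell $142$.

The two families of cells are translates of the classical two-digit additive
basis \cite{Rohrbach}. The idea that a controller without memory can signal to
its future self through the state goes back to Witsenhausen \cite{Wits}. The
correct cycle is found by blind guessing. This takes a time polynomial in $T$,
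which is negligible because the cycle then lasts much longer.

\subsection{Correctness of Algorithm \ref{alg:main}}
Fix $\lambda\in\Lambda_\epsilon$. Queue $i$ is \emph{light} if $T\lambda_i\le2L$,
and \emph{heavy} otherwise. For a heavy queue, choose an offset and digits with
\begin{equation}
\label{eq:digits}
T\lambda_i/W=o+z_2N^2+z_1N+z_0+\xi,\qquad|\xi|\le1/4 .
\end{equation}
This is possible because $T\lambda_i/W\le N^3-1$. Let $\set G\subset\set L$ be the
set of backlog vectors in which every light queue is in cell $0$, and every heavy
queue is in one of its two cells $m_o^-(z_2,z_0)$ and $m_o^+(z_1,z_2)$.

For large $T$, Lemma~\ref{lem:basic}(ii) with $y=W/20$ gives
\begin{equation}
\label{eq:noise}
\Prob\big(\max_i\Delta_i\ge W/8\big)\le2kT^{-k-4}\le T^{-k-3}.
\end{equation}

\begin{lemma}
\label{lem:hold}
For large $T$, if $Q\in\set G$ then $\Prob(Q'\notin\set G)\le T^{-k-3}$.
\end{lemma}
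\begin{proof}
Let $x$ be the vector computed in the loop, and let
$D_i=Q_i+T(\lambda_i-x_i)$. A light queue has $D_i\le0$. For a heavy queue,
substituting \eqref{eq:digits} gives
\[
D_i/W=\begin{cases}
m_o^+(z_1,z_2)+\xi&\text{from cell }m_o^-(z_2,z_0),\\
m_o^-(z_2,z_0)+\xi&\text{from cell }m_o^+(z_1,z_2).
\end{cases}
\]
Thus a heavy queue has $T|x_i-\lambda_i|=|Q_i-D_i|\le L$. It follows that
$0\le x\le\lambda+(3L/T)\mathbf 1$, so $x\in\Lambda$ for large $T$, and $x$ is
returned. If every $\Delta_i<W/8$, then Lemma~\ref{lem:basic}(i) puts each light
queue in cell $0$ and each heavy queue in the other of its two cells.
\end{proof}

\begin{lemma}
\label{lem:find}
For each constant $C_2$ there are constants $n_0$ and $c$ such that, for large
$T$, from every $Q\notin\set L$ with $|Q|\le C_2T$ the backlog reaches $\set G$
within $n_0$ intervals with probability at least $cT^{-k}$.
\end{lemma}
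\begin{proof}
Let $\theta=\epsilon/4$. Consider a run in which the algorithm draws a uniform
point at each step and every $\Delta_i<W/8$.

While $\max_iQ_i>3\theta T$, require the point to lie in the box
$\lambda+[\theta,2\theta]^k\subset\Lambda$. By Lemma~\ref{lem:basic}(i), the
maximum backlog then falls by at least $\theta T/2$. It stays above
$\theta T-W>L$, so the state remains outside $\set L$. After at most
$2C_2/\theta$ such steps, $\max_iQ_i\le3\theta T$.

Let $q_i^*$ be $0$ for a light queue and $Wm_o^-(z_2,z_0)$ for a heavy one.
Require the next point to lie in
\[
\lambda+(Q-q^*)/T+[0,1/T]^k .
\]
This box lies between $0$ and $\lambda+\epsilon\mathbf 1$, so it is contained in
$\Lambda$. Then $|Q_i'-q_i^*|\le1+W/8$ for all $i$, and $Q'\in\set G$.

Throughout the run $|Q|\le kC_2T$, so a uniform point is drawn with probability
at least $c$. Each step except the last therefore has probability at least $c$,
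and the last has probability at least $cT^{-k}$.
\end{proof}

\subsection{Stability Analysis}
If $A_i$ packets and $Y_i$ tokens reach queue $i$ in an interval, then
$Q_i'\le[Q_i-Y_i]_++A_i$. Squaring, as in \cite{Neely}, shows that net rate $x$
gives
\[
\E\|Q'\|^2-\|Q\|^2\le CT^2+2T\,Q\cdot(\lambda-x).
\]
The inner product is at most $-\epsilon|Q|$ for a maximizer of $Q\cdot x$, and at
most $\delta|Q|$ for any $x$. Outside $\set L$, the probability of not using a
maximizer is at most $T/|Q|$. Inside $\set L$, $|Q|\le CT$. Hence, in every state,
\begin{equation}
\label{eq:drift}
\E\|Q'\|^2-\|Q\|^2\le C_1T^2-2\epsilon T|Q|
\end{equation}
for a constant $C_1$. Let $C_2=\max[C_1/\epsilon,\,2k\delta+1]$, and let $\set M$
be the set of states with $Q\notin\set L$ and $|Q|\le C_2T$. The next lemma is
stated for a general controller, because it is used again in
Section~\ref{sec:memory}. It does not need Assumption~\ref{ass:limit}.

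\begin{lemma}
\label{lem:recover}
Suppose that a controller satisfies \eqref{eq:drift}, and that
$0\in\set L\subseteq\{|Q|\le T\}$. Let $\set G$ be a set of states with
$Q\in\set L$, which is reached from every state of $\set M$ within $n_0$
intervals with probability at least $p$. Let
$\phi=\avg{\ind{Z\in\set G,Z'\notin\set G}}$. Then, for large $T$,
\[
\avg{|Q|\ind{Q\notin\set L}}\le CTn_0\phi/p+1 .
\]
\end{lemma}
\begin{proof}
Entries into $\set G$ and exits from it alternate, so $\phi$ is also the
frequency of entries. Each entry is preceded by at most $n_0$ visits to $\set M$
in the previous $n_0$ intervals. Thus $p\avg{\ind{Z\in\set M}}\le n_0\phi$.

Let $\Phi=\|Q\|^2\ind{Q\notin\set L}$. By \eqref{eq:drift}, its drift is at most
$-\epsilon T|Q|$ when $|Q|>C_2T$, and at most $C_1T^2$ on $\set M$. If
$Q\in\set L$, then $|Q'|$ is at most $T$ plus a Poisson variable with mean at most
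$k\delta T$. Hence the drift there is at most
$C_2^2T^2\Prob(Z'\in\set M\mid Z)+1$ for large $T$. Summing the drifts over time
and using $\Phi\ge0$ gives
\[
\epsilon T\avg{|Q|\ind{|Q|>C_2T}}\le CT^2\avg{\ind{Z\in\set M}}+1 .
\]
The states of $\set M$ contribute at most $C_2T\avg{\ind{Z\in\set M}}$ more.
\end{proof}

\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{ass:limit}, Algorithm~\ref{alg:main} is throughput optimal
for every $T\ge2$. For each $\epsilon$ and all sufficiently large $T$,
\[
\sup_{\lambda\in\Lambda_\epsilon}\bar Q(\lambda)\le C^*\,T^{5/6}(\log T)^{1/6},
\]
where $C^*$ depends only on $k$ and $\delta$.
\end{theorem}
\begin{proof}
Summing \eqref{eq:drift} gives $\avg{|Q|}\le C_1T/(2\epsilon)$, and
Lemma~\ref{lem:snapshot} yields throughput optimality. For large $T$,
Lemmas~\ref{lem:hold} and~\ref{lem:find} allow Lemma~\ref{lem:recover} to be
applied with $\phi\le T^{-k-3}$ and $p=cT^{-k}$. Since $|Q|\le kL$ on $\set L$,
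this gives $\avg{|Q|}\le kL+2$. Lemma~\ref{lem:snapshot} completes the proof.
\end{proof}

\section{Lower Bound}
\label{sec:lower}
This section considers an arbitrary controller with $S<\chi(\epsilon)$ states.
Assumption~\ref{ass:limit} is not used.

\subsection{Intuitions}
Suppose that the backlog is of order $B$. Split each rate into a coarse part,
with about $T/B$ values, and a fine part, with about $B/\sqrt T$ values. To keep
a queue away from zero without letting it grow, the controller must know the
coarse part. To pass this knowledge on, it must steer the next backlog, which is
displaced by the fine part. So it needs as much information about the fine part
as it wishes to pass on. The backlog must therefore carry $2\log(T/B)$ nats.
Arrival noise limits it to $\log(B/\sqrt T)$ nats, which forces
$B^3\gtrsim T^{5/2}$.

The proof must also cover controllers that move information among queues, or
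that hide it in the lengths of short queues.

\subsection{One Interval}
The notation is that of Lemma~\ref{lem:basic}. In the next lemma, constants may
also depend on $r$ and $s_0$.

\begin{lemma}
\label{lem:smooth}
Suppose that $\lambda\ge r>0$. For every initial backlog:\\
i) $\Prob(Q(T)=q)\le C(T^{-1/2}+se^{-sq/\delta})$ for all $q$.\\
ii) $\E\big[|Q(T)-D|\,\ind{Q(T)\ge\sqrt T}\big]\le C\sqrt T$.\\
iii) If $s\ge s_0>0$, $q_0\le s_0T/2$ and $T$ is large, then
$\Prob(Q(T)=0)\ge c$.
\end{lemma}
\begin{proof}
i) Let $\zeta$ be the first time $v$ at which $A(v)-(a+s)v>b$, and let
$\pi(t)=\Prob(\zeta>t)$. The first step is to show
\begin{equation}
\label{eq:persist}
\pi(T/2)\le C(s+T^{-1/2}).
\end{equation}
Let $\Gamma(v)=b+1+(a+s)v-A(v)$. Then $\Gamma(t\wedge\zeta)\ge0$, and optional
stopping gives $\E\Gamma(t\wedge\zeta)=b+1+s\int_0^t\pi$. On $\{\zeta>t\}$,
$\Gamma(t)\ge[at-A(t)]_+$. Both $\ind{\zeta>t}$ and $[at-A(t)]_+$ can only
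decrease when an arrival is added. By the Harris inequality \cite{LP}, two such
functions of a Poisson process are nonnegatively correlated. Since $a\ge r$,
there is a constant $c_0$ with $\E[at-A(t)]_+\ge c_0\sqrt t$ for $t\ge1$.
Therefore
\[
c_0\sqrt t\,\pi(t)\le b+1+s\int_0^t\pi,\qquad t\ge1 .
\]
With $\mu=\sup_{1\le v\le t}\sqrt v\,\pi(v)$, this gives
$c_0\mu\le b+1+\delta+2s\sqrt t\,\mu$. So $\mu\le C$ when $s\sqrt t\le c_0/4$.
Taking $t=\min[T/2,(c_0/4s)^2]$ proves \eqref{eq:persist}. If this $t$ is below
$1$, then \eqref{eq:persist} is trivial.

Now suppose $Q(T)=q$, and let $\tau$ be the first $u$ with $Y(u)\ge q$. If there
is no such $u\le T/2$, then by \eqref{eq:lindley} $q$ equals $Y(T/2)$ plus a
function of the later increments of $Y$. These are independent of $Y(T/2)$,
which is a shifted Poisson variable of variance at least $rT/2$. This case has
probability at most $CT^{-1/2}$.

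If $\tau\le T/2$, then $Y(\tau+v)\le Y(\tau)$ for all $v\le T/2$. By the strong
Markov property and pacing, this has conditional probability at most $\pi(T/2)$.
By Lemma~\ref{lem:basic}(iii), this case has probability at most
$e^{b-sq/\delta}\pi(T/2)$. Inequality \eqref{eq:persist} now gives (i).

ii) For $D\ge0$ this follows from Lemma~\ref{lem:basic}. Let $D=-y<0$. Then
$Q(T)\le\Delta$ and $s\ge y/T$. By \eqref{eq:lindley} and Lemma~\ref{lem:basic},
\[
\Prob(Q(T)\ge\sqrt T)\le\Prob(\Delta\ge y)+e^{b-y/(\delta\sqrt T)}
\le C\sqrt T/y .
\]
Since $|Q(T)-D|\le\Delta+y$, the claim follows.

iii) With probability at least $e^{-\delta t_0}$ there is no arrival in the last
$t_0$ time units. Then $Y\le0$ on $[0,t_0]$ and $Y(t_0)\le b-s_0t_0$. The later
increments of $Y$ are independent of this event. For a large constant $t_0$,
Lemma~\ref{lem:basic}(iii) applied to them shows that
$\max_{u\ge t_0}Y(u)-Y(t_0)\le s_0t_0-b$ with probability at least $3/4$. For
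large $T$, Chebyshev's inequality shows that $q_0+Y(T)-Y(t_0)\le0$ with
probability at least $3/4$. These three events together imply $Q(T)=0$.
\end{proof}

\subsection{Hard Traffic Rates}
\begin{lemma}
\label{lem:cubes}
There are $r>0$ and finitely many cubes
$\set B_1,\dotsc,\set B_G\subset\Lambda_\epsilon\cap[r,\infty)^k$ of side $r$
with the following property. For any $x^1,\dotsc,x^S\in\set X$, one of the cubes
satisfies $\max_i(\lambda_i-x_i^m)\ge r$ for all its points $\lambda$ and all $m$.
\end{lemma}
\begin{proof}
The quantity $\max_{\lambda\in\Lambda_\epsilon}\min_m\max_i(\lambda_i-x_i^m)$ is
continuous on the compact set $\set X^S$. It is positive because
$S<\chi(\epsilon)$, so it is at least $2\alpha$ for some $\alpha\in(0,1)$. Let
$\lambda^*$ attain the maximum, and put $\theta=\alpha/\delta$. By convexity, the
cube $(1-\theta)\lambda^*+\theta[0,\epsilon_0-\epsilon]^k$ lies in
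$\Lambda_\epsilon$. All its points are at least $\lambda^*-\alpha\mathbf 1$. With
$r=\min[\alpha,\theta(\epsilon_0-\epsilon)/3]$, it contains a cube of the lattice
$r\mathbb Z^k$ that lies in $[r,\infty)^k$. Only finitely many lattice cubes lie
in $\Lambda_\epsilon$.
\end{proof}

Let $B=\kappa T^{5/6}$, where $\kappa\in(0,1)$ is chosen later. From here on,
constants do not depend on $\kappa$, but the threshold for large $T$ may. Suppose
that
\begin{equation}
\label{eq:suppose}
\sup_{\lambda\in\Lambda_\epsilon}\bar Q(\lambda)\le B/4 .
\end{equation}
By Lemma~\ref{lem:snapshot}, $\avg{|Q|}<B$ on $\Lambda_\epsilon$ for large $T$.
Define
\[
w=\lceil\sqrt T\rceil,\quad K=\lceil B/w\rceil,\quad N=\lfloor rT/(Kw)\rfloor .
\]
For large $T$,
\begin{equation}
\label{eq:sizes}
N\ge cT^{1/6},\qquad N^2/K\ge c/\kappa^3 .
\end{equation}

Fix one of the cubes, with lowest corner $\lambda^0$. Draw the rates at random,
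once, before the system starts:
\[
\lambda_i=\lambda_i^0+(U_iK+F_i)w/T .
\]
The coarse parts $U_i\in\{0,\dotsc,N-1\}$ and the fine parts
$F_i\in\{0,\dotsc,K-1\}$ are independent and uniform. Only finitely many rate
vectors arise from the $G$ cubes. So there is an $n^*$ such that, for every cube
and an independent uniform index $n\in\{0,\dotsc,n^*-1\}$,
\begin{equation}
\label{eq:means}
\E|Q_n|,\ \E|Q_{n+1}|,\ \E|Q_{n+2}|\le B .
\end{equation}

Write $Z=(M,Q)=Z_n$ and $Z'=Z_{n+1}$. Let $V$ consist of $Z$ and all decisions
made at time $nT$, including the token times. Given $(V,\lambda)$, the $Q_i'$ are
independent. Define
\[
R_i=\lfloor Q_i'/w\rfloor,\qquad J=\{i:R_i\ge1\}.
\]
Thus $J$ is the set of queues that end the interval above the noise level. Let
$\hat U_i$ be the point of $\{0,\dotsc,N-1\}$ nearest to
$\lfloor(x_i-\lambda_i^0)T/(Kw)\rfloor$, and define
\[
d_i=|U_i-\hat U_i|,\qquad p_i=\log\frac{N}{1+d_i}\ge0 .
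\]
A large $p_i$ means that the chosen rate locates $\lambda_i$ precisely. The
definition of $\hat U_i$ gives
\begin{equation}
\label{eq:dist}
d_i-1\le\frac{T|x_i-\lambda_i|}{Kw}\le\frac{2N}{r}|x_i-\lambda_i| .
\end{equation}
Finally, let $j=\E|J|$ and $\ell=\E\sum_{i\notin J}p_i$.

\subsection{Information Analysis}
\begin{lemma}
\label{lem:info}
Under \eqref{eq:suppose}, there is a constant $C_0$ such that
$j\log(N^2/K)+\ell/2\le C_0$ for large $T$.
\end{lemma}
\begin{proof}
All entropies and mutual informations are conditioned on the index $n$. Let
$I_\lambda=I(Z;\lambda)$ and $I_U=I(Z;U)$. Decisions depend on $\lambda$ only
through $Z$, so $I(V;\lambda)=I_\lambda$ and $I(V;U)=I_U$. The state $Z_0$ is
deterministic, so shifting the average over $n$ by one step gives
\begin{equation}
\label{eq:shift}
I_\lambda\le I(Z';\lambda),\qquad I_U\le I(Z';U).
\end{equation}
The proof repeatedly uses the coding inequality
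$H(\xi\mid\Omega)\le\E[-\log\nu(\xi)]$. It holds for any nonnegative weights
$\nu$ that are determined by $\Omega$ and sum to at most one.

\emph{Step 1: the coarse information needed.} Since
$T(\lambda_i-x_i)=D_i-Q_i$, Lemma~\ref{lem:smooth}(ii) and \eqref{eq:means} give
$\E[T|x_i-\lambda_i|\ind{i\in J}]\le CB$. By \eqref{eq:dist},
$\E[d_i\ind{i\in J}]\le C$. Given $V$, code $U_i$ with
\[
\nu(u)=\frac{c}{(1+|u-\hat U_i|)^{2}}+\frac{c}{\sqrt{N(1+|u-\hat U_i|)}} .
\]
The first term shows $-\log\nu(U_i)\le C+2d_i$, which is used when $i\in J$. The
second shows $-\log\nu(U_i)\le C+\log N-p_i/2$, which is used when $i\notin J$.
Summing over $i$ and using $H(U)=k\log N$ gives
\begin{equation}
\label{eq:need}
I_U\ge j\log N+\ell/2-C .
\end{equation}

\emph{Step 2: the information not contained in $R$.} Let
$\eta=I(Z';\lambda\mid R)$. Then
\[
\eta\le\log S+H(Q'\mid R)-H(Q'\mid V,\lambda,R).
\]
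The last entropy equals $\sum_i[H(Q_i'\mid V,\lambda)-H(R_i\mid V,\lambda)]$. By
Lemma~\ref{lem:basic}, $R_i$ is within expected distance $C$ of $[D_i]_+/w$, so
$H(R_i\mid V,\lambda)\le C$. Let $P_i$ be the law of $Q_i'$ given $(V,\lambda)$.
For weights $\nu$ determined by $R_i$, it follows that
\[
\eta\le C+\sum_i\E\log\big[P_i(Q_i')/\nu(Q_i')\big].
\]
If $R_i\ge1$, take $\nu$ uniform on the $w$ possible values. Since
$se^{-sq/\delta}\le\delta/q$, Lemma~\ref{lem:smooth}(i) bounds the ratio by $C$.
If $R_i=0$, take
\[
\nu(q)=\frac cw+c\sum_{m\ge0}\frac{2^{-m}e^{-2^{-m}q}}{(m+1)^2},
\qquad0\le q<w .
\]
Let $s=[x_i-\lambda_i]_+$. If $s\le T^{-1/2}$, the ratio is again at most $C$.
Otherwise choose $m$ with $2^{-m}\le s/\delta<2^{1-m}$. The ratio is then at most
$C(m+1)^2$. Moreover $s\ge ce^{-3p_i}$. For $d_i\ge2$ this follows from
\eqref{eq:dist}, and for $d_i\le1$ it follows from $s>T^{-1/2}$ and
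\eqref{eq:sizes}. So $m\le C(1+p_i)$, and the logarithm of the ratio is at most
$C+p_i/4$. Therefore
\begin{equation}
\label{eq:eta}
\eta\le C+\ell/4 .
\end{equation}

\emph{Step 3: the capacity of the backlog.} Code $R_i$ with $\nu(0)=1/2$ and
$\nu(m)=cK^{-1}e^{-m/K}$ for $m\ge1$. Since $\E R_i\le K$,
\begin{equation}
\label{eq:HR}
H(R)\le j\log K+C .
\end{equation}
As $R$ is a function of $Z'$, \eqref{eq:shift} gives
\begin{equation}
\label{eq:cap}
I_\lambda\le H(R)+\eta\le j\log K+\eta+C .
\end{equation}

\emph{Step 4: the displacement by the fine part.} The number $D_i/w-F_i$ is a
function of $(U,V)$. So $(U,V,R)$ determines the estimate
$\hat F_i=R_i-(D_i/w-F_i)$, and
\[
|F_i-\hat F_i|\le1+|Q_i'-D_i|/w .
\]
Code $F_i$ with $\nu(f)=ce^{-|f-\hat F_i|}$ if $i\in J$, and uniformly otherwise.
By Lemma~\ref{lem:smooth}(ii),
\[
H(F\mid U,V,R)\le(k-j)\log K+C .
\]
The chain rule gives $H(F\mid U,V)=k\log K-(I_\lambda-I_U)$. Hence
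\[
H(R\mid U)\ge I(R;F\mid U,V)\ge j\log K-I_\lambda+I_U-C .
\]
Since $U$ is a function of $\lambda$, $I(Z';U\mid R)\le\eta$. Using
\eqref{eq:shift} and \eqref{eq:HR},
\[
I_U\le H(R)-H(R\mid U)+\eta\le I_\lambda-I_U+\eta+C .
\]
With \eqref{eq:cap} and \eqref{eq:eta}, this gives
$2I_U\le j\log K+\ell/2+C$. Comparing with \eqref{eq:need} proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:lower}
If $S<\chi(\epsilon)$, there is a constant $c>0$ such that, for all sufficiently
large $T$, every controller with $S$ states satisfies
\[
\sup_{\lambda\in\Lambda_\epsilon}\bar Q(\lambda)\ge c\,T^{5/6}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:sizes}, a constant $\kappa$ can be chosen so that
$\log(N^2/K)\ge24GC_0$ for large $T$. It suffices to contradict
\eqref{eq:suppose}.

For each cube, Lemma~\ref{lem:info} gives $j\le1/(24G)$ and $\ell\le2C_0$. Let
$\ell^*=12GC_0$. Call an index $n$ \emph{typical} for the cube if, conditioned on
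that index,
\[
\E|J|\le\frac14,\quad \E\sum_{i\notin J}p_i\le\ell^*,\quad
\E[|Q|+|Q'|]\le12GB .
\]
By Markov's inequality, each condition fails for at most a fraction $1/(6G)$ of
the indices. So at least half of the indices are typical for all $G$ cubes.

Fix such an index $n$ and any cube. With probability at least $1/2$, $J$ is empty
and every $p_i\le4\ell^*$. For large $T$, \eqref{eq:dist} then gives
$|x_i-\lambda_i|\ge s_0$ for all $i$, where $s_0=re^{-4\ell^*}/4$. By
Lemma~\ref{lem:basic},
\[
T\,\E[\lambda_i-x_i]_+\le\E Q_i'+C\sqrt T\le CB .
\]
Hence the events $\lambda_i-x_i\ge s_0$ have probability $O(B/T)$, and so does
the event $|Q|>s_0T/2$. Thus, for large $T$, the event
\[
x\ge\lambda+s_0\mathbf 1\quad\text{and}\quad|Q|\le s_0T/2
\]
has probability at least $1/4$. It is determined by $(V,\lambda)$. By
Lemma~\ref{lem:smooth}(iii) and conditional independence,
$\Prob(Q_{n+1}=0)\ge c$. This holds for every cube.

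Let $x^m$ be the mean net rate that the controller chooses at time $(n+1)T$ in
state $(m,0)$. It lies in $\set X$ by convexity. Take the cube that
Lemma~\ref{lem:cubes} provides for $x^1,\dotsc,x^S$. For every $\lambda$ in this
cube and every $m$, Lemma~\ref{lem:basic} and Jensen's inequality show that the
expected backlog one interval after state $(m,0)$ is at least $rT-C\sqrt T$. So
$\E|Q_{n+2}|\ge cT$ for this cube.

Sum over the cubes and average over the indices. By \eqref{eq:means},
$GB\ge cT/2$, which is false for large $T$.
\end{proof}

\section{Algorithm with Memory}
\label{sec:memory}

\subsection{The Algorithm}
Let $0<\epsilon'<\epsilon$ and $S\ge\chi(\epsilon')$, and let
$x^1,\dotsc,x^S\in\set X$ cover $\Lambda_{\epsilon'}$. Put
$\gamma=\min[1,\epsilon-\epsilon']$, and redefine the low region as
$\set L=\{|Q|\le\gamma T/2\}$. Algorithm~\ref{alg:memory} remembers the index of
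one configuration. In the low region it abandons that index with a small
probability proportional to the backlog. Rare randomized transitions are a
classical device in learning with finite memory \cite{HC}.

\begin{algorithm}
\begin{algorithmic}
\IF{$Q\in\set L$}
  \STATE with probability $|Q|/T^2$, redraw $M$ uniformly
  \RETURN $x^M$
\ELSE
  \STATE with probability $T/(T+|Q|)$, redraw $M$ uniformly and return $x^M$
  \STATE otherwise keep $M$ and return a maximizer of $Q\cdot x$ over $\set X$
\ENDIF
\end{algorithmic}
\caption{Rate allocation with $S$ states}
\label{alg:memory}
\end{algorithm}

\subsection{Stability Analysis}
\begin{theorem}
\label{thm:memory}
If $S\ge\chi(\epsilon')$ for some $\epsilon'\in(0,\epsilon)$, then
Algorithm~\ref{alg:memory} is throughput optimal, and
$\sup_{\lambda\in\Lambda_\epsilon}\bar Q(\lambda)\le C$ for all $T\ge2$.
\end{theorem}
\begin{proof}
The derivation of \eqref{eq:drift} applies unchanged for every positive slack.
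This gives throughput optimality, and also the bound when $T$ is below any fixed
threshold. So let $T$ be large and fix $\lambda\in\Lambda_\epsilon$. Since
$\lambda+\gamma\mathbf 1\in\Lambda_{\epsilon'}$, some index $m^*$ has
$x^{m^*}\ge\lambda+\gamma\mathbf 1$. Let $\set G$ be the set of states with
$M=m^*$ and $Q\in\set L$. Define $\phi$ as in Lemma~\ref{lem:recover}, and let
$g=\avg{|Q|\ind{Z\in\set G}}\le T$.

Suppose that $x^{m^*}$ is used from a backlog in $\set L$. Then every
$D_i\le-\gamma T/2$, so $Q_i'\le\Delta_i$ and
$\Prob(Q'\notin\set L)\le T^{-3}$ by Lemma~\ref{lem:basic}. Also, by
\eqref{eq:lindley} and the same lemma,
\[
\E Q_i'\le\E[\Delta_i-\gamma T/2]_++\sum_{q\ge1}e^{b-\gamma q/\delta}\le C .
\]
A visit to $\set G$ either follows such an interval or is an entry into $\set G$,
at which $|Q|\le T$. An exit requires a redraw or a departure from $\set L$.
Therefore
\[
g\le C+T\phi,\qquad\phi\le g/T^2+T^{-3}.
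\]
It follows that $g\le C$ and $\phi\le C/T^2$.

From a state with $Q\in\set L$ and $M\ne m^*$, the next state is in $\set G$ with
probability at least $|Q|/(2ST^2)$. Since $\phi$ is the frequency of entries,
\[
\avg{|Q|\ind{Q\in\set L,M\ne m^*}}\le2ST^2\phi\le C .
\]

Finally, start from a state of $\set M$. Suppose that $m^*$ is drawn at each step
and that every $\Delta_i\le\gamma T/(2k)$. Each queue then either falls by at
least $\gamma T/2$ or ends at most at $\gamma T/(2k)$. So $\set G$ is reached
within a constant number of steps, each of which has probability at least $c$.
Lemma~\ref{lem:recover} gives $\avg{|Q|\ind{Q\notin\set L}}\le CT\phi+1\le C$.
Adding the three contributions and applying Lemma~\ref{lem:snapshot} proves the
theorem.
\end{proof}

\begin{corollary}
Let Assumption~\ref{ass:limit} hold, and let $B_S(T)$ be the infimum of
$\sup_{\lambda\in\Lambda_\epsilon}\bar Q(\lambda)$ over controllers with $S$
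states. For all but countably many $\epsilon\in(0,\epsilon_0)$ and every fixed
$S$, as $T\to\infty$,
\[
B_S(T)=\begin{cases}
T^{5/6+o(1)}&\text{if }S<\chi(\epsilon),\\
O(1)&\text{if }S\ge\chi(\epsilon).
\end{cases}
\]
\end{corollary}
\begin{proof}
The function $\chi$ is monotone and integer valued, so it is locally constant
outside a countable set. Apply Theorems~\ref{thm:upper}, \ref{thm:lower}
and~\ref{thm:memory}.
\end{proof}

\section{Conclusion}
For single-hop networks with Poisson traffic and paced, rate-limited service,
this paper determined the optimal growth exponent of backlog in the
reconfiguration interval. It is $5/6$ for controllers with fewer states than the
covering number of the admissible rates. Apart from countably many slacks, it is
$0$ once that number is reached. In this setting, no choice of weights or sharing
rule lets a memoryless policy avoid polynomial backlog, unless a static
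configuration already suffices. This supports the use of past decisions in
designs such as \cite{SN}.

Two questions remain open. The upper and lower bounds differ by a factor of
order $(\log T)^{1/6}$. Multi-hop networks are not covered, and their exponents
may differ, because a transit queue with no traffic of its own could serve as
memory.

\end{document}
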